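# WHETHER RE-SOLVING AN ALLOCATION POLICY HELPS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

Booking limits taken from one deterministic linear program are asymptotically optimal in network revenue management. We ask how much of this guarantee survives when the limits are recomputed before every request and demand is Poisson, possibly nonhomogeneous. The re-solving policy always earns at least half of the optimal expected revenue in the limit. The constant one half is sharp, and no algorithm can recognize the problems on which the policy does better. For each ε > 0, we construct a family of networks of fixed size, with multi-unit requests and piecewise constant arrival rates, whose members are of two kinds. On the first kind, re-solving is asymptotically optimal and eventually beats the static allocation. On the second, it earns at most a fraction 1/2 + ε of the optimal revenue in the limit. Telling the two kinds apart is undecidable.

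## 1. INTRODUCTION

A seller who manages a network of perishable resources often sets booking limits by solving a linear program (LP) in which demand is replaced by its mean. As bookings arrive, the LP is solved again with the remaining capacity and the remaining expected demand. The seller would like to know, from the data of the problem, whether these updates help.

Cooper (2002), building on Gallego and van Ryzin (1997), proved that an allocation that is never updated is asymptotically optimal as capacities and demands are multiplied by a large factor k. He also gave a two-seat example in which one update lowers expected revenue, and he proposed studying when updating is advisable.

Later work has answered parts of this question. Secomandi (2008) and Chen and Homem-de-Mello (2010) identified formulations for which re-solving cannot hurt. Jasin and Kumar (2013) showed that no re-solving schedule reduces the order-√k loss of LP-based booking limits. Other ways of using the LP do better under stationary demand. Reiman and Wang (2008) and Jasin and Kumar (2012) turn its solution into acceptance probabilities, and Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain bounded loss by applying thresholds. In a model with an endogenous Markov state, Chen (2026) finds that fewer solves can earn more. None of this work gives a test that determines, for a given network, whether updated booking limits keep Cooper's guarantee or improve on his static policy.

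We show that no such test exists when the limits are updated before every request. Let ρ be the lower limit, as k → ∞, of the ratio of the re-solving policy's expected revenue to the optimal value. Under Poisson demand, we obtain two results.

- On every instance, ρ ≥ 1/2 (Proposition 1).
- For every ε ∈ (0, 1/2), it is undecidable whether ρ = 1 or ρ ≤ 1/2 + ε, even when one of the two is known to hold. In our instances with ρ = 1, re-solving also earns at least √k more than the static policy in expectation, for all large k (Proposition 2).

In particular, the constant 3/4 estimates ρ to within 1/4, and no algorithm has a smaller worst-case error.

Our examples use Cooper's model and scaling, including two features that he allows explicitly: time-varying Poisson rates and requests for several units of a resource. They work under every rule for choosing among optimal LP solutions. We make no claim about the randomized and threshold policies mentioned above.

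The closest results in method come from other fields. Gamarnik (2002) and Gamarnik and Katz (2009, 2010) used counter machines to prove that stability is undecidable for constrained random walks, queueing networks, and the Skorokhod problem. We borrow their idea of storing a machine's configuration in the coordinates of the system. Löfberg (2026) proves undecidability of stability for linear model predictive control, which also re-optimizes repeatedly. Our setting has its own obstacles. Capacities can only decrease, requests come in random order, and each decision must be optimal for a revenue-maximizing LP. Moreover, a computation involving only O(√k) sales must determine half of a revenue of order k.

Section 2 gives the model, and §3 defines the policy and proves the guarantee. Section 4 builds the networks, §5 evaluates their revenues, and §6 draws the algorithmic consequences. Section 7 concludes.

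## 2. PROBLEM FORMULATION

An *instance* has m resources (legs), n classes, a nonnegative consumption matrix A, positive capacities c, positive fares f, and integrable arrival rates λ_j(t) on (0, τ]. In the kth problem the capacity vector is kc, and the classes arrive as independent Poisson processes with rates kλ_j(t). Accepting a class j request earns f_j and consumes column j of A. Decisions are immediate and final.

Write

$$\mu_j=\int_0^\tau\lambda_j(s)\,ds,\qquad d_j(t)=k\int_t^\tau\lambda_j(s)\,ds,$$

$$V(C,d)=\max\{f\cdot y:\ Ay\le C,\ 0\le y\le d\}. \tag{1}$$

Let β = V(c, μ), assumed positive, and let x* attain it. The static policy accepts the first ⌊kx*_j⌋ requests of each class j. Denote its revenue by $R^{LP}$ and the optimal expected revenue by v, suppressing k. Cooper (2002, Proposition 1 and Lemma 2) shows that

$$ER^{LP}\le v\le k\beta,\qquad ER^{LP}/k\to\beta. \tag{2}$$

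We use a ∧ b for the minimum, and a⁺ and a⁻ for the positive and negative parts.

## 3. THE POLICY

Let N(t) be the vector of sales in (0, t]. At time t, the *re-solving policy* takes an optimal solution y(t) of (1) with arguments kc − AN(t−) and d(t). It accepts a class j request exactly when y_j(t) ≥ 1. This is the updating rule of Cooper (2002, §5), applied just before each request. Any predictable choice of y(t) is allowed.

Write $R^{RS}$ for the revenue of this policy. By (2),

$$\rho=\liminf_{k\to\infty}ER^{RS}/(k\beta).$$

**PROPOSITION 1.** *For every instance and every k,*

$$ER^{RS}\ge\tfrac12\Big(k\beta-\sum_jf_j\Big).$$

PROOF. The process Z(t) = f·N(t) + V(kc − AN(t), d(t)) starts at kβ and ends at $R^{RS}$. It does not fall at a class j sale, because subtracting one from y_j(t) gives a feasible solution after the sale.

Between sales Z is absolutely continuous, since V is Lipschitz in d. During such an interval, y(t) ∧ d(t + s) is feasible at time t + s. Hence, for almost every t,

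$$Z'(t)\ge-\sum_jf_jk\lambda_j(t)\,1\{y_j(t)=d_j(t)\}.$$

The indicator is at most 1{y_j(t) ≥ 1} + 1{d_j(t) < 1}, and the integral of kλ_j(t)1{d_j(t) < 1} is at most one. Therefore

$$k\beta-R^{RS}\le\sum_jf_j\int_0^\tau k\lambda_j(t)\,1\{y_j(t)\ge1\}\,dt+\sum_jf_j .$$

The integrand is the intensity of class j sales, so the first sum on the right has mean $ER^{RS}$. □

## 4. A NETWORK THAT COMPUTES

We first describe the mechanism informally. A valuable through product needs legs 1 and 2. Fluctuations in local demand leave spare seats first on one leg and then on the other. Re-solving sells these seats at very low fares, and each pair of opposite sales destroys some through capacity. Three further legs normally create a cushion of order √k that makes such sales rare. The rest of the network simulates a counter machine, which consumes the cushion if it halts.

### The machine

A two-counter machine has a finite set Q of states and two nonnegative integer counters. Each nonhalting state is of one of two types. It may have a single move, which can increment a counter. Alternatively, it tests a counter, taking a *decrement move* if the counter is positive and a *zero move* otherwise.

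There is a fixed machine M for which

$$\mathcal H=\{u\in\mathbb N:\ M\text{ halts when started with counters }(u,0)\}$$

is undecidable (Minsky 1967, Chapter 14).

Give the halting state of M a loop that changes no counter. Then split every move in two by inserting a new state, with the second half changing no counter. Call the old states *even* and the new states *odd*, and call the two halves of the halting loop *alarm moves*. Now M runs forever and alternates in parity. If u ∉ 𝓗, it makes no alarm move. If u ∈ 𝓗, all but finitely many of its moves are alarm moves.

The *registers* of M are its states and its two counters. A configuration is a vector indexed by the registers: it has a one at the current state, zeros at the other states, and the two counter values. Let z⁰ be the initial configuration for input u. A move e adds a vector Δ_e with entries in {−1, 0, 1}. Put σ_e = 1 if e leaves an even state, and σ_e = −1 otherwise. Put g_e = 4 for zero moves, and g_e = 3 for all other moves.

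### The data

Fix ε > 0. Choose δ ≤ min{ε/5, 1/4} with 1/δ a positive integer, and an integer ℓ with $(15/16)^\ell\le\delta$. Set

$$G=1200/\delta,\qquad p_1=G+5,\qquad p_2=2p_1|Q|+3.$$

The horizon is (0, 5], and *phase i* is (i − 1, i]. Each class arrives at a constant rate during one phase only. The integers B₀ and Λ are chosen below, and B = (2 + 3δ)Λ.

There are five *main legs*, with capacities (B + 2Λ, B, B + Λ, B + Λ, B + Λ), and the following classes.

| Class | Consumption on legs 1–5 | Fare | Phase | Rate |
|---|---|---|---|---|
| noise i, for i = 3, 4, 5 | 1 on legs 1 and 2; 3 on leg i | 4 | 1 | 1 |
| h | (2, 0, 1, 1, 1) | 2 + δ | 4 | Λ |
| a | δ(2, 0, 1, 1, 1) | δ² | 4 | Λ/δ³ |
| b | δ(0, 2, 1, 1, 1) | δ² | 4 | Λ/δ³ |
| through | (1, 1, 1, 1, 1) | 1 | 5 | 2B |

There are also ℓ *copies* of a subnetwork. Each copy has its own legs:

- a base leg, of capacity B₀;
- legs + and −, of capacities B₀ + 2 and B₀;
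- for each register i, a leg of capacity B₀ + 2z⁰_i.

Each copy has the following classes.

| Class | Consumption in the copy | Fare | Phase | Rate |
|---|---|---|---|---|
| seed | z⁰ on the register legs | (u + 2)p₂ | 1 | 1 |
| sweep | 2z⁰ on the register legs | 1 | 2 | 1 |
| clock | 2 on leg + | 3p₁ | 3 | 1 |
| move e, for each e | 1 on the base leg; 1 − Δ_e(i) on register leg i; 1 − σ_e on +; 1 + σ_e on − | p₁ + p₂ − g_e | 3 | 1 |
| clock filler | 1 on legs + and − | p₁ | 5 | 2B₀ |
| register filler | 1 on the base leg and on each register leg | p₂ | 5 | 2B₀ |

In addition, **each alarm move consumes G units of each of main legs 1 and 2**.

Choose B₀ to be at least three times the largest row sum of A over the classes of phases 1–3. Then choose Λ so that

$$\delta\Lambda\ge B_0,\qquad \delta\Lambda\ge1+{\sum}'f_j\mu_j, \tag{3}$$

where the sum covers the noise classes and all classes of the copies.

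Call this network the *core*. Its data are rational and computable from u, and its dimensions do not depend on u. Multiplying the main rows and their capacities by 1/δ would make A integral without changing the problem. Throughout, K = Λk and k ≥ 2.

### The linear program

Call all phase 5 classes, including the through class, *fillers*. Their sets of legs partition the legs of the core. For a vector x of total sales of the other classes, let r(x) = kc − Ax and

$$\Phi(x)=\sum_{j\text{ not a filler}}f_jx_j+\sum_{j\text{ a filler}}f_j\min_{i\text{ used by }j}r_i(x).$$

Up to time 4, the demand bounds of the fillers are slack. Writing x = N(t−) + y, the LP therefore amounts to maximizing Φ(x) subject to 0 ≤ y ≤ d(t) and r(x) ≥ 0.

The *relaxed problem* omits the constraint r(x) ≥ 0. If its maximizers satisfy that constraint, they are exactly the optimal solutions of the LP.

We record the relevant parts of Φ. Let α(x) be the total of the alarm coordinates over all copies, and let x₃, x₄, x₅ be the noise coordinates. Define

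$$U(x)=\frac{r_1-r_2}{2}=K-x_h-\delta x_a+\delta x_b,$$

$$W(x)=\frac{r_1+r_2}{2}-\min_{3\le i\le5}r_i=3\max_{3\le i\le5}x_i-\sum_{i=3}^5x_i-G\alpha(x).$$

The through class contributes

$$Bk+K-x_h-\delta(x_a+x_b)-\sum_{i=3}^5x_i-G\alpha(x)-\max\{|U(x)|,W(x)^+\}. \tag{4}$$

Within one copy, the residual capacities of the register legs exceed that of the base leg by the vector

$$w(x)=(2k-x_{\rm seed}-2x_{\rm sweep})z^0+\sum_ex_e\Delta_e.$$

Put ν(x) = max_i w_i(x)⁻. Apart from (4), the terms of Φ that involve this copy's sweep and move variables add up to

$$x_{\rm sweep}-\sum_eg_ex_e-p_1\Big|x_{\rm clock}-k-\sum_e\sigma_ex_e\Big|-p_2\,\nu(x). \tag{5}$$

### The sales process

We next define an explicit *reference process* on phases 1–4. It rejects every class j request that arrives when d_j(t) < 1. It treats the other requests as follows, with N denoting its sales so far.

1. Noise, seed, clock, and h requests are accepted.

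2. A sweep request is accepted exactly when $2k-N_{\rm seed}-2N_{\rm sweep}\ge2$ in its copy.

3. A copy is *live* if its final number of seed sales is odd. A copy that is not live accepts no move. A live copy runs M from z⁰ and accepts only requests for the next move of M. With $X=N_{\rm clock}+d_{\rm clock}(t)-k$, it accepts that move from an even state when X ≥ 1, and from an odd state when X ≤ 0.

4. Put W = W(N(3)), s = K − d_h(t), and U = s − N_h − δN_a + δN_b. A class a request is accepted exactly when U ≥ W⁺ + δ, and a class b request exactly when −U ≥ W⁺ + δ.

Before phase 4, s = U = 0. Only the passage of time increases U⁺, and a class a sale lowers it by δ. Only a class h sale increases U⁻, and a class b sale lowers it by δ. Consequently,

$$\delta N_a+U^+\le s,\qquad \delta N_b+U^-\le N_h. \tag{6}$$

The number of class j requests that arrive while d_j(t) ≥ 1 is Poisson with mean kμ_j − 1. Let Ω_k be the event that, for every j, this number is within δkμ_j of kμ_j. The probability of its complement is exponentially small in k.

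Finally, let x⁰ equal k for the noise, seed, and clock classes, k/2 for the sweep classes, K for h, and zero for a, b, and the moves.

**LEMMA 1.** *In the core, kβ = Φ(x⁰). On Ω_k, the re-solving policy agrees with the reference process throughout phases 1–4, and its total revenue differs from Φ(N(4)) by at most the sum of the filler fares.*

PROOF. We use induction over the requests, treating t = 0 along the way. Suppose that the two processes agree before t ≤ 4, and let x = N(t−) + y be any maximizer of the relaxed problem. In each of Steps 1–4, we vary some coordinates and hold the others fixed.

*Step 1: noise, seed, clock, and h.* One more unit of these classes lowers the filler terms by at most 3, (u + 1)p₂, 2p₁, and 2, respectively. In each case this is less than the fare. Hence y_j = d_j(t), which gives rule 1.

*Step 2: a and b.* By (4), the pair (y_a, y_b) minimizes

$$(\delta-\delta^2)(y_a+y_b)+\max\{|U-\delta y_a+\delta y_b|,\ W(x)^+\}.$$

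The two variables cannot both be positive, since lowering them equally would reduce this expression. The variable that shrinks the absolute value has slope −δ² until the absolute value reaches W(x)⁺, and positive slope afterward. Thus

$$y_a=d_a\wedge\frac{(U-W(x)^+)^+}{\delta},\qquad y_b=d_b\wedge\frac{(-U-W(x)^+)^+}{\delta}. \tag{7}$$

In phase 4 we have W(x) = W, which gives rule 4.

*Step 3: sweeps.* Suppose that t = 0 or that t is in phase 2. Then $x_{\rm clock}=k$, no move has been sold, and $\zeta=2k-x_{\rm seed}-2N_{\rm sweep}$ is nonnegative. The state coordinates of w(x) sum to $\zeta-2y_{\rm sweep}$. Up to a constant, (5) is therefore at most

$$y_{\rm sweep}-\sum_eg_ey_e-p_2(2y_{\rm sweep}-\zeta)^+/|Q|,$$

with equality if all y_e vanish and $y_{\rm sweep}\le\zeta/2$. Moves cannot increase (4), which is a minimum of residual capacities. Since p₂ > |Q|, we conclude that all y_e vanish and $y_{\rm sweep}=d_{\rm sweep}\wedge(\zeta/2)$.

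This gives rule 2. On Ω_k, at most 5k/8 sweep sales are needed to bring ζ below 2, and at least 3k/4 requests are available. At the end of phase 2, therefore, w(N) = z⁰ in a live copy and w(N) = 0 in any other copy.

*Step 4: moves.* Let t be in phase 3. All moves have the same remaining expected demand. If it is below one, no move is accepted, so assume that it is at least one. Write ν = ν(x).

In a copy that is not live, Σσ_e y_e equals the sum of w(x) over the odd states. It also equals minus the sum over the even states. Its absolute value is thus at most |Q|ν. Compared with planning no moves, y loses at least Σg_e y_e + (p₂ − p₁|Q|)ν. Hence all y_e vanish.

In a live copy, w(N) is the current configuration of M. Let q be its state and e* its next move. The sum o = Σσ_e N_e is 0 if q is even and 1 if q is odd. Define

$$\xi=\sigma_{e^*}(X-o),\qquad \eta=\sigma_{e^*}\sum_e\sigma_ey_e,\qquad \omega=\sum_{e\text{ leaving }q}y_e,\qquad \chi=\sum_{e\ne e^*}y_e.$$

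The absolute value in (5) is |ξ − η|. Let θ be the point of [0, 1] nearest to ξ. We compare y with the plan that assigns θ to e* and zero to this copy's other moves. Under that plan η = θ, and w is a convex combination of two configurations, so ν = 0.

Three estimates are needed. First, η is the sum of w(x) over the states whose parity is opposite to that of q, and 1 − η is the sum over the remaining states. Every coordinate is at least −ν, and w_q(x) ≥ 1 − ω. Hence

$$-|Q|\nu\le\eta\le(1\wedge\omega)+|Q|\nu.$$

The point η′ of [0, 1] nearest to η thus satisfies |η − η′| ≤ |Q|ν and η′ ≤ ω + |Q|ν. Since |ξ − η′| = |ξ − θ| + |θ − η′|, we obtain

$$|\xi-\eta|\ge|\xi-\theta|+(\theta-\omega)^+-2|Q|\nu. \tag{8}$$

Second,

$$\sum_eg_ey_e\ge g_{e^*}\,\omega+\chi-2\nu. \tag{9}$$

If e* is not a zero move, (9) follows by comparing coefficients. If e* is a zero move, the tested counter is zero. Let e′ be the decrement move from q, and let I be the total of y over the moves that increment this counter. None of those moves leaves q. The counter's coordinate of w(x) is at most I − y_{e′}, so I − y_{e′} ≥ −ν. Also Σg_e y_e ≥ 4ω + χ + 2(I − y_{e′}), which proves (9).

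Third, the through term (4) under y exceeds its value under the comparison plan by at most G(θ − ω)⁺. Indeed, (4) is nonincreasing and G-Lipschitz in α(x). If e* is not an alarm move, the comparison plan has no alarms in this copy. If it is, then y has at least ω of them.

Combining the three estimates, y loses at least

$$g_{e^*}(\omega-\theta)+(p_1-G)(\theta-\omega)^++\chi+(p_2-2p_1|Q|-2)\nu\ \ge\ |\omega-\theta|+\chi+\nu$$

against the comparison plan. Optimality forces χ = 0 and $y_{e^*}=\theta$. Only e* can be accepted, and it is accepted exactly when ξ ≥ 1. This is rule 3.

*Step 5: feasibility.* On Ω_k, every class of phases 1–3 has x_j ≤ 3k. Together these classes use at most B₀k units of any leg, so r(x) ≥ 0 in the copies.

By (6) and (7), x_h + δx_a ≤ K + N_h and δx_b ≤ N_h. Every main leg therefore has residual capacity at least

$$Bk-2N_h-B_0k\ge(2+3\delta)K-2(1+\delta)K-\delta K=0.$$

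The maximizers of the relaxed problem are thus the optimal LP solutions, and the induction is complete. At t = 0, Steps 1–3 give x = x⁰, so kβ = Φ(x⁰).

In phase 5, only the fillers have demand, and they use disjoint legs. On Ω_k, each has enough requests to sell the integer part of the smallest residual capacity among its legs. This proves the last assertion. □

## 5. ASYMPTOTIC RESULTS

The next two lemmas concern the reference process. The first shows that the length of the computation and the initial cushion

$$W_0=3\max_{3\le i\le5}N_i(1)-\sum_{i=3}^5N_i(1)$$

are both of order √k.

**LEMMA 2.** *(i) Given that a copy is live, its number S of moves satisfies*

$$ES\le\sqrt k,\qquad \liminf_{k\to\infty}P(S\ge\sqrt k/100)\ge1/8.$$

*(ii) We have $EW_0\le6\sqrt k$ and $E(1+W_0)^{-1}\le4/\sqrt{k-1}$.*

PROOF. (i) Measure time from the start of phase 3 in units of 1/k. On [0, k − 1], X is a compensated unit-rate Poisson process, and each move is requested at unit rate. For this proof, extend these dynamics to all times.

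By rule 3, S is at most twice the number of upcrossings of [0, 1] by X up to time k − 1. Doob's upcrossing inequality gives ES ≤ 2E[X(k − 1)⁺] ≤ √k.

Let Y count the integers i ∈ [0, k − 2] with X(i) = 0. Stirling's formula gives $EY\sim\sqrt{2k/\pi}$, and the Markov property gives EY² ≤ 2(EY)². By the Paley–Zygmund inequality, P(Y ≥ √k/3) ≥ 1/8 for large k.

Given the past at any integer i with X(i) = 0, a move occurs in (i, i + 1] with probability at least 1/30:

- From an odd state, it suffices to have no clock request and at least one request for the next move in this interval. The probability is $e^{-1}(1-e^{-1})$.
- From an even state, it suffices to have at least two clock requests in the first half of the interval and a request for the next move in the second half. The probability is $(1-\frac32e^{-1/2})(1-e^{-1/2})>1/30$.

The walk X(i) is recurrent. Among its first ⌈√k/3⌉ zeros, the number followed by a move within one time unit dominates a binomial variable with success probability 1/30. That number exceeds √k/100 with probability tending to one, which proves (i).

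(ii) The three noise totals are independent Poisson variables with mean k − 1. The bound W₀ ≤ 2Σ|N_i(1) − (k − 1)| gives the first inequality.

Next, W₀ is at least the range of the three totals, and each Poisson point probability is at most $(k-1)^{-1/2}$. Conditioning on one total gives P(W₀ ≤ z) ≤ (2z + 1)²/(k − 1) for z ≥ 0. Hence

$$E\frac1{1+W_0}=\int_0^\infty\frac{P(1+W_0\le z)}{z^2}\,dz\le\int_0^\infty\min\Big\{\frac1{z^2},\frac4{k-1}\Big\}dz=\frac4{\sqrt{k-1}}.\qquad\square$$

The second lemma describes the sales at the low fare, with and without a cushion.

**LEMMA 3.** *Conditional on phases 1–3, the final sales satisfy*

$$E(N_a+N_b)\le\frac{K}{\delta(2W^++\delta)}+\frac2{\delta^3}. \tag{10}$$

*If W ≤ 0, they also satisfy*

$$\delta EN_b\ge(1-4\delta)K-\sqrt K-1. \tag{11}$$

PROOF. Use s as the time variable. On [0, K − 1], s − N_h is a martingale with variance s, and classes a and b are each requested at rate δ⁻³. A sale of either class lowers U² by δ(2|U| − δ), where U is evaluated just before the sale. Therefore

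$$E\big[U^2\text{ at time }K-1\big]+\delta E\sum(2|U|-\delta)=K-1, \tag{12}$$

where the sum runs over the class a and b sales up to time K − 1. Each summand is at least 2W⁺ + δ. The last unit of time contains 2δ⁻³ such requests on average, so (10) follows.

Now let W ≤ 0. By (12), the expected number of class a and b sales in [0, K − 1] is at most K/δ². These sales occur at rate δ⁻³ whenever |U| ≥ δ. The expected time spent with |U| ≥ δ is thus at most δK.

Consider φ = (−U − δ)⁺, which starts at zero and changes as follows.

- A class h sale never lowers φ, and raises it by at least 1 − 2δ if U < δ.
- A class a sale leaves φ unchanged, and a class b sale lowers it by at most δ.
- Between sales, φ falls at unit rate when U < −δ and is otherwise constant.

By (12), the mean of φ at time K − 1 is at most √K. Consequently,

$$\delta EN_b\ge(1-2\delta)(K-1-\delta K)-\delta K-\sqrt K,$$

which implies (11). □

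We can now prove the main result.

**PROPOSITION 2.** *For every ε > 0, there are integers m and n and an algorithm that maps each u ∈ ℕ to an instance I_u with m legs and n classes. The data are rational, and the rates are constant on each of five phases. For every rule for choosing among optimal LP solutions, the following hold.*

*(i) If u ∉ 𝓗, then $E|R^{RS}-k\beta|=O(\sqrt k)$, and $ER^{RS}\ge ER^{LP}+\sqrt k$ for all sufficiently large k.*

*(ii) If u ∈ 𝓗, then $\limsup_{k\to\infty}ER^{RS}/(k\beta)\le1/2+\varepsilon$.*

PROOF. From the data of the core, compute

$$L=(1+\max_{i,j}A_{ij})\sum_jf_j,\qquad C_1=3+4\ell+\Lambda+4\Lambda/\delta^2,\qquad F=\lceil7(LC_1+1)^2\rceil .$$

The instance I_u consists of the core and one separate leg of capacity 1. That leg has a single class, which consumes one unit, pays F, and arrives at rate 1/F in phase 1. The LP separates into the two parts, and the new leg adds 1 to β.

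Let N be the final sales vector of the reference process. Both Φ(N) and the core revenue of the re-solving policy have second moments O(k²). By Lemma 1 and the exponential bound on the complement of Ω_k, their difference has expected absolute value O(1).

(i) No alarm move is made, so W = W₀ ≥ 0. We bound the distance from N to x⁰.

- Each noise, seed, and clock coordinate has expected absolute deviation at most √k + 1.
- Each sweep coordinate equals $\lfloor k-N_{\rm seed}/2\rfloor$ on Ω_k, so its expected absolute deviation is at most √k + O(1).
- The moves contribute at most √k per copy, by Lemma 2(i).
- Class h contributes at most √K + 1.
- Since 2W₀ + δ ≥ δ(1 + W₀), inequality (10) and Lemma 2(ii) bound the contribution of a and b by (4Λ/δ² + o(1))√k.

Thus E‖N − x⁰‖₁ ≤ (C₁ + o(1))√k. The function Φ is L-Lipschitz in this norm. The core revenue of the re-solving policy therefore differs from the core's LP value by at most (LC₁ + o(1))√k in expected absolute value. The static policy never earns more than that LP value in the core.

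On the separate leg, the re-solving policy earns F(k ∧ D′), where D′ is Poisson with mean k/F − 1 for large k. This revenue has mean k − O(1) and expected absolute deviation O(√k), which completes the first claim.

With D Poisson of mean k/F, the central limit theorem shows that the static policy's expected revenue on that leg is

$$F\,E\big(D\wedge\lfloor k/F\rfloor\big)=k-\big(\sqrt{F/2\pi}+o(1)\big)\sqrt k.$$

Since $\sqrt{F/2\pi}>LC_1+1$, the second claim follows.

(ii) In the reference process the copies are independent, and each is live with probability tending to 1/2. By Lemma 2(i), some copy makes at least √k/100 moves with probability at least

$$1-(15/16)^\ell-o(1)\ge1-\delta-o(1).$$

Because u ∈ 𝓗, at least √k/200 of these are alarm moves once k is large. They lower W by at least G√k/200 = 6√k/δ. Markov's inequality and Lemma 2(ii) give P(W₀ > 6√k/δ) ≤ δ. Hence P(W ≤ 0) ≥ 1 − 2δ − o(1), and (11) yields

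$$\delta EN_b\ge(1-6\delta)K-o(k).$$

We now add up the expected revenues.

- The through class is limited by leg 2 and earns at most Bk − 2δEN_b + o(k) ≤ 15δK + o(k).
- Class h earns at most (2 + δ)K.
- By (6), classes a and b earn at most 2δK + o(k).
- By (3), all other classes, including the one on the separate leg, earn at most δK.

The total is at most (2 + 19δ)K + o(k). Allocating K to class h and Bk to the through class is feasible for the LP, so kβ ≥ 4K. The limiting ratio is therefore at most 1/2 + 19δ/4 ≤ 1/2 + ε. □

## 6. CAN WE TELL WHETHER RE-SOLVING IS BETTER?

In case (i) of Proposition 2, $R^{RS}/k$ converges to β in mean, and hence in distribution. Both conclusions of Cooper's Proposition 1 then hold for the re-solving policy. In case (ii), both fail when ε < 1/2, since $R^{RS}/k$ is bounded. By (2), the static policy then earns almost twice as much as re-solving when ε is small.

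**COROLLARY 1.** *Consider instances with rational data and piecewise constant Poisson rates, and fix any rule for choosing among optimal LP solutions.*

*(i) No algorithm decides whether the re-solving policy is asymptotically optimal, and none decides whether $ER^{RS}\ge ER^{LP}$ for all large k. Both statements hold for some fixed numbers of legs and classes.*

*(ii) The infimum of ρ over these instances is 1/2. For no κ < 1/4 is there an algorithm that estimates ρ to within κ on every instance.*

*(iii) Let 0 < ε < 1/2. Suppose that an algorithm, which need not always terminate, approves only instances with ρ > 1/2 + ε. Then it fails to approve some instance on which re-solving is asymptotically optimal and eventually better than the static policy.*

PROOF. Take ε < 1/2 in Proposition 2. Applied to I_u, either algorithm in (i) would decide whether u ∈ 𝓗.

The infimum in (ii) follows from Propositions 1 and 2. Given κ < 1/4, choose ε with 1/2 + ε + κ < 1 − κ. An estimate to within κ would then separate the two cases of Proposition 2.

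For (iii), suppose that the algorithm approves I_u for every u ∉ 𝓗. Run it on I_u in parallel with the original machine on input u. Exactly one of two events occurs: the instance is approved, or the machine halts. This would decide 𝓗. □

Part (iii) limits any extension of Cooper's theorems to this policy. Every checkable sufficient condition for asymptotic optimality must omit some instances on which re-solving is both asymptotically optimal and beneficial. The same is true of conditions that promise only a fixed fraction above one half.

## 7. CONCLUSIONS

Under Poisson demand, updating an LP allocation before every request lowers its worst-case asymptotic guarantee from one to exactly one half. Which instances keep the full guarantee is undecidable, as is whether updating eventually improves on the static allocation.

The networks we use are artificial, and the results do not say that large losses are common in practice. The construction relies on arrival rates that change between phases and on multi-unit requests. We have not determined whether undecidability persists with constant rates or with a zero-one consumption matrix.
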